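\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\usepackage[margin=1in]{geometry}

\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\w{{\mathbf w}}
\def\vv{{\mathbf v}}
\def\g{{\mathbf g}}
\def\X{{\mathbf X}}
\def\Pk{{\mathcal P}_k}
\def\Bin{\mathrm{Bin}}
\def\RR{{\mathbb R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Optimal strong thresholds for block-sparse positive vectors\\ under sign-symmetric measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We study under-determined linear systems whose solutions are nonnegative and block-sparse. Stojnic \cite{St13} determined how much nonnegativity helps one algorithm, $\ell_2/\ell_1$-optimization, on Gaussian matrices. We ask how much it can help any algorithm, efficient or not, that recovers \emph{all} such vectors from noiseless measurements. Let the blocks have fixed length $d$, let a fraction $\beta$ of them be nonzero, and let $\alpha$ be the ratio of equations to unknowns. Without the sign constraint the threshold is $\alpha=\min(2\beta,1)$. For every $d$ and $\beta$ we determine the best threshold attainable by a random matrix whose law is invariant under sign changes of its columns. The lower bound comes from Pajor's shattering lemma, and a Vandermonde matrix with random column signs attains it. The optimum equals $2\beta$ exactly when $\beta\le 2^{-d}$, and it is $\beta+\Theta(d^{-1/2})$ for fixed $\beta$ and long blocks. Every matrix of this class with columns in general position is asymptotically optimal as $\beta\to0$, uniformly in $d$. For Gaussian matrices and $d\ge3$ we find the exact sparsity up to which nonnegativity does not lower the threshold at all. It equals $1/4$ for $d=3$ and is asymptotic to $e\,2^{-d}$. In particular, the threshold is not universal, and Gaussian matrices are not optimal.

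\vspace*{0.25in} \noindent {\bf Index Terms: Compressed sensing; block-sparsity; nonnegative vectors; strong thresholds; lower bounds}.

\section{Introduction}
\label{sec:intro}

Let $A$ be a real $M\times N$ matrix with $M\le N$, let $\tilde{\x}\in\RR^N$ have at most $K$ nonzero entries, and put $\y=A\tilde{\x}$. The basic task of compressed sensing \cite{CRT,Don06} is to find $\tilde{\x}$ among the solutions of
\begin{equation}
A\x=\y. \label{eq:system}
\end{equation}
We work in the linear regime, where $N\to\infty$, $K/N\to\beta\in(0,1)$ and $M/N\to\alpha\in(0,1]$.

One can ask how many equations a particular algorithm needs. One can also ask how many are needed before $\y$ determines $\tilde{\x}$ at all. Knowing that $\tilde{\x}\ge0$ changes the first answer, as Donoho and Tanner showed for $\ell_1$-optimization \cite{DT05}. For Gaussian matrices it does not change the second, which remains about $\min(2K,N)$ if all vectors are to be recovered. Indeed, a null vector supported on $2K$ given columns has about $K$ entries of each sign, and its positive and negative parts have the same measurements.

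This argument breaks down when the nonzero entries come in blocks of length $d\ge2$. The null vector must then keep one sign throughout almost every block, which is exponentially unlikely. On the other hand, there are exponentially many sets of blocks to try. We determine the outcome of this competition. Doing so shows how far the benefit of positivity found by Stojnic \cite{St13} can be extended to the recovery of all vectors, by changing the algorithm or the distribution of the matrix.

We consider all random matrices whose law is unchanged when any set of columns is negated. This class contains every matrix with independent symmetric entries. We prove three things.
\begin{enumerate}
\item The best possible threshold in the class is an explicit function $\alpha_*(\beta,d)$. No matrix in the class does better with any decoder, and one explicit ensemble attains it (Theorem \ref{thm:opt}).
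\item Every matrix in the class whose columns are in general position attains a second explicit threshold $\alpha^+(\beta,d)$ (Theorem \ref{thm:generic}). The ratio of $\alpha^+-\beta$ to $\alpha_*-\beta$ tends to one as $\beta\to0$, uniformly in $d$ (Corollary \ref{cor:limits}).
\item For Gaussian matrices, $d\ge3$ and $\beta\le1/2$, the threshold equals its unsigned value $2\beta$ if and only if $\beta\le\beta_c(d)$, for an explicit $\beta_c(d)>2^{-d}$ (Theorem \ref{thm:gauss}). For $d=2$ we place the critical sparsity between $1/3$ and $0.387$.
\end{enumerate}
All measurements are noiseless, and our achievability results use exhaustive search as the decoder.

Section \ref{sec:blocks} introduces the model and reviews earlier work. Section \ref{sec:analysis} contains the analysis, and Section \ref{sec:conc} lists what remains open.

\section{Block-sparse positive vectors}
\label{sec:blocks}

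Fix $d\ge1$ and write $N=dn$ and $K=dk$. A vector $\x\in\RR^N$ consists of $n$ blocks $\X_i=(x_{i1},\dots,x_{id})$, and the columns of $A$ are grouped in the same way. Let $\Pk$ be the set of vectors $\x\ge0$ with at most $k$ nonzero blocks. Following \cite{St13}, we call them positive $k$-block-sparse. An event has \emph{overwhelming probability} if, for some $c>0$ and all large $n$, its probability is at least $1-e^{-cn}$. Logarithms are natural, and $H(p)=-p\log p-(1-p)\log(1-p)$.

For vectors of arbitrary sign, $\ell_2/\ell_1$-optimization was analyzed in \cite{SPH,EM09}, and its weak threshold for each block length was found in \cite{St09,St13a}. Its positive version is
\begin{eqnarray}
\mbox{min} & & \sum_{i=1}^{n}\|\X_i\|_2\nonumber \\
\mbox{subject to} & & A\x=\y,\quad \x\ge0. \label{eq:l2l1}
\end{eqnarray}
The following result is our point of comparison. It is not used in the proofs.

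\begin{theorem}[\cite{St13}; weak threshold]
Let $A$ have i.i.d.\ standard normal entries, and fix the locations and directions of the nonzero blocks of $\tilde{\x}\in\Pk$. There is an explicit function $\alpha_w(\beta,d)$ such that (\ref{eq:l2l1}) returns $\tilde{\x}$ with overwhelming probability if $\alpha>\alpha_w(\beta,d)$. In the limit $d\to\infty$ the condition $\alpha>\beta(3-\beta)/2$ suffices.
\label{thm:source}
\end{theorem}

Heuer, Matter, Pfetsch and Theobald \cite{HMPT} later gave a null-space condition for uniform recovery by convex programs of this kind. For long blocks, message passing with a James--Stein denoiser approaches $\alpha=\beta$ in the weak sense \cite{DJM}. Both works concern particular algorithms.

For an unrestricted decoder the weak question leaves little room. Once locations and directions are fixed, $\tilde{\x}$ ranges over a $k$-dimensional subspace. A dimension count then shows that $K+k$ Gaussian equations distinguish it from every other $k$-block-sparse vector, with or without a sign constraint. We therefore study the strong question.

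We call $A$ \emph{$k$-injective} if it is injective on $\Pk$. This is necessary for any algorithm, including (\ref{eq:l2l1}), to recover all of $\Pk$. It is also sufficient for exhaustive search over the supports. Without the sign constraint, injectivity requires the columns in any $\min(2k,n)$ blocks to be independent \cite{EM09}, so the threshold is $\min(2\beta,1)$.

We use the terminology of Donoho and Tanner \cite{DT10}. A random matrix $A$ is \emph{orthant-symmetric} if $AD$ has the same law as $A$ for every fixed diagonal matrix $D$ with diagonal entries $\pm1$. It is \emph{generic} if almost surely any $M$ of its columns are linearly independent. Gaussian matrices have both properties.

The paper \cite{DT10} is the closest to ours in method. It uses Wendel's theorem to decide when a sparse nonnegative vector is the only nonnegative solution of (\ref{eq:system}). It finds one weak threshold shared by all generic orthant-symmetric matrices, and it bounds the strong threshold on one side by a union bound. There are no blocks in \cite{DT10}, and competing solutions need not be sparse. Our Section \ref{sec:generic} adapts that union bound. To our knowledge, no threshold for injectivity on $\Pk$ that lies below the unsigned one has been determined for random matrices.

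\section{Performance analysis of arbitrary decoders}
\label{sec:analysis}

We first characterize injectivity through the null space.

\begin{lemma}
A matrix $A$ fails to be $k$-injective if and only if there is $\w\ne0$ with $A\w=0$ such that at most $k$ blocks of $\w$ contain a positive entry and at most $k$ blocks contain a negative entry.
\label{lem:null}
\end{lemma}
\begin{proof}
If $\x\ne\x'$ are in $\Pk$ and $A\x=A\x'$, take $\w=\x-\x'$. Conversely, the positive and negative parts of such a $\w$ are distinct elements of $\Pk$ with the same image.
\end{proof}

We call such a $\w$ a \emph{collision}. Collisions survive if we delete rows of $A$, append blocks of columns, or increase $k$.

From now on $D$ is a diagonal matrix of independent uniform signs $\sigma_{ij}$, independent of everything else. An orthant-symmetric $A$ has the law of $AD$. By conditioning on $A$, it is therefore enough to prove bounds for $A_0D$ that are uniform over fixed matrices $A_0$.

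We need two classical results. A family $\mathcal F\subseteq\{-1,1\}^\Omega$ \emph{shatters} $B\subseteq\Omega$ if every sign pattern on $B$ is the restriction of a member of $\mathcal F$.

\begin{theorem}[Pajor \cite{Pajor}]
If $\Omega$ is finite, every $\mathcal F\subseteq\{-1,1\}^\Omega$ shatters at least $|\mathcal F|$ subsets of $\Omega$.
\label{thm:pajor}
\end{theorem}

\begin{theorem}[Wendel \cite{Wendel}; see also \cite{Cover}]
Take $s$ vectors in $\RR^q$, any $\min(s,q)$ of which are linearly independent, and multiply them by independent uniform signs. The origin lies in their convex hull with probability $P(\Bin(s-1,\frac12)\ge q)$.
\label{thm:wendel}
\end{theorem}

\subsection{The optimal threshold}
\label{sec:opt}

Set
\[
\gamma=2\min(\beta,1-\beta),\qquad R=1+\Bin(d-1,\tfrac12).
\]
Thus $R$ is distributed as the number of runs in a sequence of $d$ random signs. Define
\begin{equation}
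\boxed{\ \alpha_*(\beta,d)=\beta+\frac1d\min_{0\le\tau\le d/2}\Big\{\gamma\tau+E\big(R-\tfrac d2-\tau\big)_+\Big\}.\ }
\label{eq:astar}
\end{equation}
Let $Q$ be the nonincreasing function on $[0,1]$ with the same distribution as $R$. The expression in braces is at least
\[
\int_0^\gamma\Big[\tau+\big(Q(s)-\tfrac d2-\tau\big)_+\Big]ds\ \ge\ \int_0^\gamma\big(Q(s)-\tfrac d2\big)_+\,ds,
\]
with equality at $\tau=(Q(\gamma)-d/2)_+$. Hence, with $\gamma_0=\min(\gamma,P(R>d/2))>0$,
\begin{equation}
\alpha_*=\beta+\frac1d\int_0^\gamma\big(Q(s)-\tfrac d2\big)_+\,ds
=\beta-\frac{\gamma_0}{2}+\frac1d\int_0^{\gamma_0}Q(s)\,ds.
\label{eq:quantile}
\end{equation}
Since $Q\le d$, we have $\alpha_*\le\beta+\gamma/2=\min(2\beta,1)$. Since $P(R=d)=2^{1-d}$, we also have $\alpha_*=2\beta$ if and only if $\beta\le2^{-d}$.

\subsubsection{A lower bound for every matrix}

The idea is that the sign patterns for which $A_0D$ has no collision cannot shatter a set that is heavily concentrated in a few blocks. Theorem \ref{thm:pajor} then shows that there are few such patterns. Shattering has been used before to study the orthants met by a convex set \cite{Lawrence}, and the complementary counting below is the reverse Sauer inequality of \cite{BR}.

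Let $R_1,\dots,R_n$ be independent copies of $R$, and let $R_{(1)}\ge\dots\ge R_{(n)}$ be their order statistics.

\begin{lemma}
Let $A_0$ be any $M\times N$ matrix. Let $a\ge1$ and $b\ge0$ be integers with $a+b\le n$ and $b+a/2\le k$. Then
\[
P(A_0D\mbox{ is not $k$-injective})\ \ge\ P\big(R_{(1)}+\dots+R_{(a)}+bd>M\big)\Big(1-2e^{-2(k-b-a/2)^2/a}\Big).
\]
\label{lem:shatter}
\end{lemma}
\begin{proof}
Write $\sigma_{ij}=\epsilon_i\rho_{ij}$ with $\rho_{i1}=1$, and let $\Omega=\{1,\dots,n\}\times\{2,\dots,d\}$. Then $\epsilon\in\{-1,1\}^n$ and $\rho\in\{-1,1\}^\Omega$ are independent and uniform.

Call $\rho$ \emph{bad} if there are disjoint sets of blocks $I,J$ with $|I|=a$ and $|J|=b$, signs $s_i$ for $i\in I$, and a vector $\vv\ne0$ supported on the blocks $I\cup J$, such that
\begin{equation}
A_0\vv=0,\qquad s_i\rho_{ij}v_{ij}\ge0\quad(i\in I,\ 1\le j\le d).
\label{eq:bad}
\end{equation}
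Let $\mathcal F$ be the set of $\rho$ that are not bad. For $B\subseteq\Omega$ put $r_i(B)=1+|\{j:(i,j)\in B\}|$. Call $B$ \emph{heavy} if the sum of the $a$ largest $r_i(B)$ exceeds $M-bd$.

We claim that $\mathcal F$ shatters no heavy set. Given a heavy $B$, let $I$ index the $a$ largest $r_i(B)$, and let $J$ be any $b$ other blocks. Consider the columns in the blocks $J$, the first column of each block in $I$, and the columns $(i,j)\in B$ with $i\in I$. There are more than $M$ of these, so they support a null vector $\vv\ne0$ of $A_0$. For $i\in I$ choose $s_i$ with $s_iv_{i1}\ge0$. Then choose a sign pattern $\rho^0$ on $B$ with $s_i\rho^0_{ij}v_{ij}\ge0$ whenever $i\in I$. Every $\rho$ that restricts to $\rho^0$ satisfies (\ref{eq:bad}), because $\vv$ vanishes on the remaining coordinates of the blocks $I$. So $\rho^0$ is not the restriction of a member of $\mathcal F$, which proves the claim.

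By Theorem \ref{thm:pajor}, $|\mathcal F|$ is at most the number of sets that are not heavy. For a uniformly random $B$, the numbers $r_i(B)$ are independent copies of $R$. Therefore
\[
P(\rho\mbox{ is bad})\ge P(B\mbox{ is heavy})=P\big(R_{(1)}+\dots+R_{(a)}+bd>M\big).
\]

Now condition on a bad $\rho$, and fix $I$, $J$, $s_i$ and $\vv$ as in (\ref{eq:bad}). The vector $\w=D\vv$ is a nonzero null vector of $A_0D$, and $\epsilon_is_iw_{ij}\ge0$ for $i\in I$. It is a collision if each sign occurs at most $k-b$ times among the $a$ independent uniform signs $\epsilon_is_i$. By Hoeffding's inequality this fails with probability at most $2e^{-2(k-b-a/2)^2/a}$.
\end{proof}

\subsubsection{An ensemble that meets the bound}

Let $V$ be the $M\times N$ Vandermonde matrix with entries $V_{rl}=l^{\,r-1}$. Each block consists of $d$ consecutive columns.

\begin{lemma}
Let $R_i$ be the number of runs in $(\sigma_{i1},\dots,\sigma_{id})$, and let $0\le\tau\le d/2$. If $VD$ is not $k$-injective, then
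\begin{equation}
M<K+2\min(k,n-k)\,\tau+\sum_{i=1}^n\big(R_i-\tfrac d2-\tau\big)_+ .
\label{eq:vand}
\end{equation}
\label{lem:vand}
\end{lemma}
\begin{proof}
Let $\w$ be a collision and put $\vv=D\w$, so that $V\vv=0$. The nonzero entries of $\vv$ change sign at least $M$ times. Otherwise some polynomial $f$ of degree less than $M$ would satisfy $f(l)v_l>0$ whenever $v_l\ne0$, contradicting $\sum_lf(l)v_l=0$. So $\vv$ has a subsequence of $M+1$ nonzero entries with alternating signs.

Let $I$ be the set of nonzero blocks of $\w$ that contain only one sign, and put $a=|I|$. Let $b$ be the number of blocks that contain both signs. Then $a+2b\le2k$ and $a+b\le n$. In a block $i\in I$, the nonzero entries of $\vv$ have the signs $\sigma_{ij}$ up to a common factor, so this block contributes at most $R_i$ terms to the alternating subsequence. Thus
\begin{equation}
M+1\le\sum_{i\in I}R_i+bd\le a\big(\tfrac d2+\tau\big)+bd+\sum_{i=1}^n\big(R_i-\tfrac d2-\tau\big)_+ .
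\label{eq:count}
\end{equation}
The quantity $a(d/2+\tau)+bd$ is at most $(d/2+\tau)(a+2b)\le K+2k\tau$. It also equals $2\tau(a+b)+(d/2-\tau)(a+2b)$, which is at most $K+2(n-k)\tau$. Together these bounds give (\ref{eq:vand}).
\end{proof}

The two lemmas combine into our first main result.

\begin{theorem}[Optimal strong threshold]
Fix $d\ge1$, and let $k/n\to\beta\in(0,1)$ and $M/N\to\alpha$. Let $\alpha_*$ be given by (\ref{eq:astar}).
\begin{enumerate}
\item If $\alpha<\alpha_*(\beta,d)$ and $A$ is orthant-symmetric, then with overwhelming probability $A$ is not $k$-injective. In that event no algorithm recovers all positive $k$-block-sparse vectors from (\ref{eq:system}).
\item If $\alpha>\alpha_*(\beta,d)$, then with overwhelming probability the orthant-symmetric matrix $A=VD$ is $k$-injective.
\end{enumerate}
\label{thm:opt}
\end{theorem}
\begin{proof}
For the first part, fix $0<\delta<\gamma_0/4$ with $\alpha<\alpha_*-4\delta$. Take
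\[
a=\lfloor(\gamma_0-4\delta)n\rfloor,\qquad b=\lfloor k-a/2-\delta n\rfloor .
\]
Then $b/n\to\beta-\gamma_0/2+\delta>0$ and $(a+b)/n\to\beta+\gamma_0/2-3\delta<1$. So Lemma \ref{lem:shatter} applies, with $k-b-a/2\ge\delta n$. The empirical frequencies of the $d$ possible values of the $R_i$ concentrate exponentially. Hence, with overwhelming probability,
\[
\frac{R_{(1)}+\dots+R_{(a)}+bd}{N}\ \ge\ \frac1d\int_0^{\gamma_0-4\delta}Q(s)\,ds+\beta-\frac{\gamma_0}2\ \ge\ \alpha_*-4\delta,
\]
where the last step uses (\ref{eq:quantile}) and $Q\le d$. The right side exceeds $M/N$ for large $n$, and none of the bounds depends on $A_0$.

For the second part, let $\tau$ attain the minimum in (\ref{eq:astar}). The $R_i$ in Lemma \ref{lem:vand} are independent copies of $R$. By Hoeffding's inequality, the right side of (\ref{eq:vand}) is at most $N(\alpha_*+\alpha)/2<M$ with overwhelming probability.
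\end{proof}

\noindent\textbf{Remark 1.} For $\beta<2^{-d-1}$, positivity does not save even one equation. Let $M\le2K-1$, and let $\mathcal F\subseteq\{-1,1\}^N$ be the set of $\sigma$ for which $A_0D$ is $k$-injective. Any $2k$ blocks support a nonzero null vector of $A_0$, and the signs on those blocks can be chosen to turn it into a collision. So $\mathcal F$ shatters no set containing $2k$ whole blocks. Theorem \ref{thm:pajor} gives
\[
P(A_0D\mbox{ is not $k$-injective})\ge P\big(\Bin(n,2^{-d})\ge2k\big).
\]

\noindent\textbf{Remark 2.} The symmetry assumption cannot be dropped. For $V$ itself all $R_i$ equal one, and for $d\ge2$ the first inequality in (\ref{eq:count}) gives $M<K$. This is essentially the count behind Gale's evenness condition \cite{Gale}. Vandermonde matrices are a standard tool in nonnegative recovery; see, e.g., \cite{ZJ}.

\subsection{Generic matrices}
\label{sec:generic}

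Let $A$ be generic and orthant-symmetric, and suppose that $r=M-K>0$. For any collision there are sets $S,S'$ of exactly $k$ blocks such that its positive entries lie in $S$ and its negative entries lie in $S'$. Fix such sets, and let $j=|S\setminus S'|$. The $(k-j)d$ columns in $S\cap S'$ are independent. So a collision cannot vanish on $S\triangle S'$, and in particular $j\ge1$.

Project the $2jd$ columns in $S\triangle S'$ onto the orthogonal complement of the columns in $S\cap S'$, and negate those in $S'\setminus S$. The complement has dimension $jd+r$. A collision places the origin in the convex hull of the resulting vectors, and genericity supplies the hypothesis of Theorem \ref{thm:wendel}. Summing over $S$ and $S'$ gives
\begin{equation}
P(A\mbox{ is not $k$-injective})\le\sum_{j=1}^{\min(k,n-k)}\frac{n!}{(k-j)!\,j!\,j!\,(n-k-j)!}\,
\exp\Big(-2jd\,\psi\Big(\frac12+\frac r{2jd}\Big)\Big).
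\label{eq:union}
\end{equation}
Here we applied Chernoff's bound to $P(\Bin(2jd,\frac12)\ge jd+r)$, with $\psi(p)=\log2-H(p)$ on $[\frac12,1]$ and $\psi(p)=\infty$ for $p>1$.

Define $p\in(\frac12,1]$ and $\alpha^+$ by
\begin{equation}
\psi(p)=\min\Big(\frac{2H(\beta)}{\gamma d},\ \log2\Big),\qquad
\alpha^+(\beta,d)=\beta+\gamma\Big(p-\frac12\Big).
\label{eq:aplus}
\end{equation}
For $d\ge2$, let $\beta_c(d)\in(0,\frac12)$ be the solution of
\begin{equation}
\boxed{\ H(2\beta_c)=2\beta_c\,(d-1)\log2 .\ }
\label{eq:betac}
\end{equation}
It exists and is unique because $H(x)/x$ decreases strictly from $\infty$ to $0$ on $(0,1]$.

\begin{theorem}[Generic matrices]
Fix $d$, let $A$ be generic and orthant-symmetric, and let $k/n\to\beta\in(0,1)$ and $M/N\to\alpha$.
\begin{enumerate}
\item If $\alpha>\alpha^+(\beta,d)$, then $A$ is $k$-injective with overwhelming probability.
\item If $d\ge2$ and $\beta_c(d)<\beta\le\frac12$, there is $\eta=\eta(\beta,d)>0$ such that the same holds for $\alpha\ge2\beta-\eta$.
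\end{enumerate}
\label{thm:generic}
\end{theorem}
\begin{proof}
Since $\psi$ is convex and $\psi(\frac12)=0$, the exponential factor in (\ref{eq:union}) is largest at $j=\min(k,n-k)$. The multinomial coefficients sum to at most $\binom nk^2=e^{2nH(\beta)+o(n)}$. Put $p'=\frac12+(\alpha-\beta)/\gamma$, so that $p'>p$. If $p'>1$, every term vanishes for large $n$. Otherwise $p<1$, and the sum is at most $\exp(n[2H(\beta)-\gamma d\,\psi(p')]+o(n))$. The bracket is negative by (\ref{eq:aplus}), which proves the first part.

For the second part it suffices to treat $\alpha=2\beta-\eta$. The $j$-th term vanishes unless $jd\ge r$, that is, unless $j/n\ge\beta-\eta-o(1)$. By continuity of the entropy, each remaining term is at most
\[
\exp\Big(n\big[H(2\beta)+2\beta\log2-2\beta d\log2+\varepsilon(\eta)\big]+o(n)\Big),
\]
where $\varepsilon(\eta)\to0$ as $\eta\to0$. Since $\beta>\beta_c(d)$, the bracket is negative for small $\eta$.
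\end{proof}

\subsection{The critical sparsity of Gaussian matrices}
\label{sec:gauss}

Theorems \ref{thm:opt} and \ref{thm:generic} show that positivity starts to help somewhere between $\beta=2^{-d}$ and $\beta=\beta_c(d)$. For $VD$ it starts at the lower end. We now show that for Gaussian matrices with $d\ge3$ it starts at the upper end.

Throughout this subsection $d\ge2$. Put $\beta_0(d)=\beta_c(d)$ for $d\ge3$ and $\beta_0(2)=1/3$, and let
\[
U=2^{d-1},\qquad \ell=\frac1{2\beta_0(d)}-1,\qquad \Lambda=\frac{(\ell+1)^{\ell+1}}{\ell^{\,\ell}} .
\]
For $d\ge3$, equation (\ref{eq:betac}) says exactly that $\Lambda=U$. For $d=2$ we have $\ell=\frac12$ and $\Lambda=\sqrt{27}/2>U$. The inequalities $(1+1/\ell)^\ell<e<(1+1/\ell)^{\ell+1}$ give
\begin{equation}
\ell<\Lambda/e<\ell+1 .
\label{eq:ell}
\end{equation}

\subsubsection{An inequality}

For $0\le t\le1$ put
\[
u(t)=\frac{(1+t)^d+(1-t)^d}2,\qquad z(t)=(1-t^2)^d .
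\]

\begin{lemma}
For every $t\in[0,1]$ we have $\ \inf_{Y>0}\,(u(t)+Y)\,(1+z(t)/Y)^\ell\le\Lambda$.
\label{lem:ineq}
\end{lemma}
\begin{proof}
We use the variable $y=t^2$. At $y=1$ we have $u=U\le\Lambda$ and $z=0$, and we let $Y\to0$. So assume $y<1$.

\emph{Case $d=2$.} Here $u=1+y$. For $Y=(1-y)/2$, the square of the expression is
\[
\frac{(3+y)^2(3-2y)}4=\frac{27-9y^2-2y^3}4\le\Lambda^2 .
\]

\emph{Case $d=3$.} Here $\ell=1$, $\Lambda=4$ and $u=1+3y$, and the infimum equals $(\sqrt u+\sqrt z)^2$. The function $\sqrt{1+3y}+(1-y)^{3/2}$ has derivative $\frac32[(1+3y)^{-1/2}-(1-y)^{1/2}]$. So it decreases on $[0,\frac23]$ and increases on $[\frac23,1]$. It equals $2$ at both endpoints, and hence is at most $2$.

\emph{Case $d\ge4$.} Here $\Lambda=U$, and either of the conditions
\[
\mbox{(a)}\quad u+\ell z\le\ell+1,\qquad\qquad\mbox{(b)}\quad u+2\sqrt{U\ell z}\le U
\]
implies the claim. Under (a), take $Y=\ell z$; the expression is then at most $(\ell+1)(1+1/\ell)^\ell=U$. Under (b), put $\zeta=\sqrt{\ell z/U}$ and take $Y=U\zeta$; the expression is then at most $U(1-\zeta)e^\zeta\le U$.

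The functions $u=\sum_i\binom d{2i}y^i$, $z=(1-y)^d$ and $\sqrt z$ are convex in $y$. Condition (a) holds with equality at $y=0$, and (b) holds with equality at $y=1$. It therefore suffices to check both at $y=\frac14$, since (a) then holds on $[0,\frac14]$ and (b) on $[\frac14,1]$. At this point $z=(\frac34)^d$ and $u/U=(\frac34)^d+(\frac14)^d$.

For $d\ge5$, (\ref{eq:ell}) reduces (a) and (b) to
\[
(1+e)\big(\tfrac34\big)^d+e\big(\tfrac14\big)^d\le1,\qquad
\big(\tfrac34\big)^d+\big(\tfrac14\big)^d+2e^{-1/2}\big(\tfrac34\big)^{d/2}\le1 .
\]
The left sides decrease in $d$, and at $d=5$ they are below $0.89$ and $0.83$.

For $d=4$ we have $2.3<\ell<2.5$. Indeed, $(\ell+1)^{\ell+1}/\ell^{\,\ell}$ is increasing, and it is below $7.6$ at $2.3$ and above $8.1$ at $2.5$. Also $u=41/16$ and $z=81/256$. Condition (a) reads $\ell\ge16/7$, which holds. The left side of (b) is at most $41/16+(9/8)\sqrt{20}<8$.
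\end{proof}

\subsubsection{The second moment}

Let $m$ be large. In this part and the next we take $n=\lfloor(\ell+1)m\rfloor$, and constants may depend on $d$. Let $G$ be an $(md-1)\times dn$ matrix with i.i.d.\ standard normal entries. For each set $T$ of $m$ blocks, the null vectors of $G$ supported on $T$ almost surely form a line, and this line is uniformly distributed. Let $\w^T$ be a unit vector on it.

Call a block \emph{coherent} if its entries are all positive or all negative. Let $\mathcal E_T$ be the event that all $m$ blocks of $\w^T$ in $T$ are coherent. Then $P(\mathcal E_T)=U^{-m}$. Let $Z$ be the number of sets $T$ for which $\mathcal E_T$ occurs.

To compute pair probabilities we represent a Gaussian null space as the range of another Gaussian matrix. This is the Gale duality used for random Radon partitions and random cones in \cite{FNP,Kab}.

\begin{lemma}
There is $c>0$ such that $P(Z>0)\ge c\,m^{-5/2}$ for all large $m$.
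\label{lem:second}
\end{lemma}
\begin{proof}
Let $|T\setminus T'|=j\ge1$. The null vectors of $G$ supported on $T\cup T'$ form a uniformly distributed subspace of dimension $jd+1$ in $\RR^{(m+j)d}$. We may realize it as the range of a standard Gaussian $(m+j)d\times(jd+1)$ matrix $\Gamma$. Split the rows of $\Gamma$ into $\Gamma_0,\Gamma_1,\Gamma_2$ according to $T\cap T'$, $T\setminus T'$ and $T'\setminus T$.

Let $\xi$ and $\xi'$ be unit vectors, with independent random orientations, spanning the null spaces of $\Gamma_2$ and $\Gamma_1$ respectively. They are independent and uniform on the sphere of $\RR^{jd+1}$. Up to scaling, $\w^T=\Gamma\xi$ and $\w^{T'}=\Gamma\xi'$.

Negating rows of $\Gamma_1$ or $\Gamma_2$ preserves the law of $\Gamma$ and does not change $\xi$ or $\xi'$. So, given $\xi$ and $\xi'$, the signs of the entries of $\Gamma_1\xi$ and $\Gamma_2\xi'$ are independent and uniform, and they are independent of $\Gamma_0$. The $2j$ unshared blocks are therefore all coherent with conditional probability $U^{-2j}$.

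Write the angle between $\xi$ and $\xi'$ as $\theta=\frac\pi2(1\pm t)$ with $t\in[0,1]$. For a row $\g$ of $\Gamma_0$, the signs of $(\g\xi,\g\xi')$ take two of their four values with probability $(1+t)/4$ each, and the other two with probability $(1-t)/4$ each. So a shared block is coherent in both vectors with conditional probability
\[
2\cdot4^{-d}\big[(1+t)^d+(1-t)^d\big]=U^{-2}u(t).
\]
It follows that
\begin{equation}
P(\mathcal E_T\cap\mathcal E_{T'})=U^{-2m}\,E\,u(t)^{m-j}.
\label{eq:pair}
\end{equation}

The variable $\sin^2\theta$ has law $\mathrm{Beta}(jd/2,1/2)$. This law is stochastically larger than $\mathrm{Beta}(jd/2,1)$, because the ratio of their densities is increasing. Hence, for $0\le s\le1$,
\[
P(t\ge s)\le\cos(\pi s/2)^{jd}\le z(s)^j .
\]
The last step uses $\cos(\pi s/2)\le1-s^2$, which follows from $\sin(\pi s/4)\ge s/\sqrt2$. Also $0\le u'\le du$, so $u(s+1/m)^{m-j}\le e^du(s)^{m-j}$. Splitting $[0,1]$ into $m$ equal intervals, we obtain from (\ref{eq:pair})
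\begin{equation}
P(\mathcal E_T\cap\mathcal E_{T'})\le U^{-2m}\,m\,e^d\max_{0\le s\le1}u(s)^{m-j}z(s)^j .
\label{eq:pair2}
\end{equation}
This also holds for $j=0$, since $u(1)=U$.

For any $s$ and any $Y>0$, the binomial theorem and $n-m\le\ell m$ give
\[
\binom mj\binom{n-m}ju^{m-j}z^j=\binom mju^{m-j}Y^j\cdot\binom{n-m}j\Big(\frac zY\Big)^j\le\Big[(u+Y)\Big(1+\frac zY\Big)^\ell\Big]^m .
\]
By Lemma \ref{lem:ineq}, the left side is at most $\Lambda^m$. Summing (\ref{eq:pair2}) over $T$ and $T'$ yields
\[
\frac{EZ^2}{(EZ)^2}\le m(m+1)\,e^d\,\Lambda^m\Big/\binom nm=O(m^{5/2}),
\]
by Stirling's formula. Finally, $P(Z>0)\ge(EZ)^2/EZ^2$.
\end{proof}

\subsubsection{Passing to overwhelming probability}

We amplify Lemma \ref{lem:second} by concentration, in the manner of Frieze \cite{Frieze}. This produces only an approximate null vector, which we then correct at the cost of a few rows. We use the standard Gaussian concentration, operator norm and covering bounds found in \cite{Ver}.

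\begin{lemma}
Fix $0<\delta<1$, and let $A$ consist of the first $M'=\lfloor(1-\delta)md\rfloor$ rows of $G$. With overwhelming probability, $A$ has a nonzero null vector in which at most $(\frac12+2\delta)m$ blocks contain a positive entry and at most $(\frac12+2\delta)m$ blocks contain a negative entry.
\label{lem:boost}
\end{lemma}
\begin{proof}
\emph{Step 1: few small entries.} Let $c_1>0$, and call an entry \emph{small} if its magnitude is at most $c_1/\sqrt m$. Up to sign, the restriction of $\w^T$ to $T$ has the law of $\g/\|\g\|_2$, where $\g$ is standard normal in $\RR^{md}$. Choose $C$ so that $P(\|\g\|_2>C\sqrt m)\le e^{-(\ell+3)m}$. If $Cc_1\le1$, the probability that more than $\delta m/2$ entries of $\g$ have magnitude at most $Cc_1$ is at most $2^{md}(Cc_1)^{\delta m/2}$. Choose $c_1$ so that this too is at most $e^{-(\ell+3)m}$. There are at most $e^{(\ell+1)m}$ sets $T$. So, except with probability $2e^{-2m}$, every $\w^T$ has at most $\delta m/2$ small entries in $T$.

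\emph{Step 2: an approximate null vector.} Let $\Sigma$ be the set of unit vectors supported on $m$ blocks such that
\begin{itemize}
\item each of these blocks is coherent;
\item at most $(\frac12+\delta)m$ of them are positive, and at most $(\frac12+\delta)m$ are negative;
\item they contain at most $\delta m/2$ small entries in total.
\end{itemize}
Multiplying the blocks of $G$ by independent uniform signs preserves its law and the events $\mathcal E_T$. It also makes the signs of the blocks of a coherent $\w^T$ independent and uniform, so the second condition then holds with probability at least $\frac12$ for large $m$. Put $F=\inf_{\w\in\Sigma}\|G\w\|_2$. Lemma \ref{lem:second} and Step 1 give
\[
P(F=0)\ge\tfrac c2\,m^{-5/2}-2e^{-2m}\ge m^{-3}
\]
for large $m$. Since $F$ is a $1$-Lipschitz function of the entries of $G$, each tail of $F-EF$ at distance $s$ has probability at most $e^{-s^2/2}$. Thus $EF\le\sqrt{6\log m}$. It follows that, for each fixed $\eta>0$, we have $F<\eta\sqrt m$ with overwhelming probability.

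\emph{Step 3: uniform conditioning.} Let $A_T$ be the $M'\times md$ submatrix of $A$ formed by the blocks $T$. We claim that there is $c_2>0$ such that, with overwhelming probability, $\|A_T^\top\xi\|_2\ge c_2\sqrt m$ for all $T$ and all unit vectors $\xi\in\RR^{M'}$.

With overwhelming probability $\|A\|\le C_1\sqrt m$ for a constant $C_1\ge1$. For $c_2\le1$, take a $(c_2/C_1)$-net of the unit sphere with at most $(3C_1/c_2)^{M'}$ points. If the norm bound holds and the claim fails, then $\|A_T^\top\xi\|_2\le2c_2\sqrt m$ for some $T$ and some net point $\xi$. For fixed $T$ and $\xi$, the vector $A_T^\top\xi$ is standard normal in $\RR^{md}$, so this has probability at most $(C_2c_2)^{md}$. The union bound is
\[
2^n(3C_1/c_2)^{M'}(C_2c_2)^{md}\le(C_3c_2^{\,\delta})^{md},
\]
where $C_2$ and $C_3$ do not depend on $c_2$. Taking $c_2$ small proves the claim.

\emph{Step 4: correction.} Put $\eta=c_1c_2\sqrt{\delta/2}$. By Step 2 there is $\w\in\Sigma$, supported on some $T$, with $\|A\w\|_2\le\|G\w\|_2<\eta\sqrt m$. By Step 3 there is $\vv$ supported on $T$ with $A\vv=-A\w$ and $\|\vv\|_2\le\eta/c_2$. At most $m\eta^2/(c_1c_2)^2=\delta m/2$ entries of $\vv$ are not small. So on all but at most $\delta m$ coordinates in $T$ we have $|w_{ij}|>|v_{ij}|$, and there $\w+\vv$ has the same strict sign as $\w$. The vector $\w+\vv$ therefore has the required properties.
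\end{proof}

We now return to the original meaning of $n$ and state the outcome.

\begin{theorem}[Critical sparsity; Gaussian matrices]
Fix $d\ge3$, let $A$ have i.i.d.\ standard normal entries, and let $k/n\to\beta\in(0,\frac12]$ and $M/N\to\alpha$. Let $\beta_c(d)$ solve (\ref{eq:betac}).
\begin{enumerate}
\item If $\beta\le\beta_c(d)$ and $\alpha<2\beta$, then with overwhelming probability $A$ is not $k$-injective.
\item If $\beta>\beta_c(d)$, there is $\eta>0$ such that $A$ is $k$-injective with overwhelming probability whenever $\alpha\ge2\beta-\eta$.
\end{enumerate}
For $d=2$ the second part holds as stated, and the first holds for $\beta\le1/3$.
\label{thm:gauss}
\end{theorem}
\begin{proof}
The second part is contained in Theorem \ref{thm:generic}. For the first, let $\beta\le\beta_0(d)$. Choose $\delta>0$ with $\alpha<2\beta(1-\delta)/(1+4\delta)$, and put $m=\lfloor2k/(1+4\delta)\rfloor$. Since $2\beta(\ell+1)\le1$, for large $n$ we have
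\[
\lfloor(\ell+1)m\rfloor\le n,\qquad M\le\lfloor(1-\delta)md\rfloor,\qquad(\tfrac12+2\delta)m\le k .
\]
Lemma \ref{lem:boost} gives a collision for a Gaussian matrix with at least as many rows as $A$ and at most as many blocks. Deleting rows and appending blocks preserves it.
\end{proof}

\subsection{Numerical values}
\label{sec:num}

We have $\Lambda>\ell+1$, so $\beta_0(d)>2^{-d}$ for every $d\ge2$. For $d\ge3$, (\ref{eq:ell}) also gives
\[
\frac{e}{2^d+2e}<\beta_c(d)<\frac e{2^d}.
\]
On the interval $2^{-d}<\beta\le\beta_0(d)$, the Gaussian threshold is $2\beta$, while the threshold of $VD$ is strictly smaller. Both matrices are generic and orthant-symmetric. This contrasts with the weak threshold of \cite{DT10}, which is the same for all such matrices. Table \ref{tab:crit} lists the critical sparsities.

\begin{table}[htb]
\centering
\begin{tabular}{l|ccccc}
$d$ & $2$ & $3$ & $4$ & $5$ & $15$\\ \hline
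best orthant-symmetric matrix & $1/4$ & $1/8$ & $1/16$ & $1/32$ & $3.1\cdot10^{-5}$\\
Gaussian matrix & in $[1/3,\,0.387]$ & $1/4$ & $0.1446$ & $0.0782$ & $8.3\cdot10^{-5}$
\end{tabular}
\caption{The largest $\beta$ at which the strong threshold equals $2\beta$. Decimal values are rounded.}
\label{tab:crit}
\end{table}

For example, at $d=3$ and $\beta=1/4$ the Gaussian threshold is $1/2$, whereas $\alpha_*=5/12$. For $d=2$, formula (\ref{eq:astar}) reduces to $\alpha_*=\beta+\min(\beta,\frac14,1-\beta)$. The experiments in \cite{St13} use $d=15$. For that block length and $\beta=0.1$, we obtain $\alpha_*\approx0.142$ and $\alpha^+\approx0.163$.

\subsection{$d\to\infty$ and $\beta\to0$}
\label{sec:limits}

Every generic orthant-symmetric matrix fails below $\alpha_*$ and succeeds above $\alpha^+$. In particular $\alpha_*\le\alpha^+$. We now compare the two functions in two limits, both taken after $n\to\infty$.

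\begin{corollary}
\begin{enumerate}
\item Fix $\beta$. Let $\varphi$ be the standard normal density, and define $z_0\ge0$ by $\int_{z_0}^\infty\varphi=\min(\gamma,\frac12)$. As $d\to\infty$,
\[
\alpha_*=\beta+\frac{\varphi(z_0)+o(1)}{2\sqrt d},\qquad\alpha^+\le\beta+\sqrt{\frac{\gamma H(\beta)}d}.
\]
\item As $\beta\to0$, the ratio $(\alpha_*-\beta)/(\alpha^+-\beta)$ tends to one uniformly in $d\ge1$. If in addition $\log(1/\beta)/d\to\kappa\in[0,\infty]$, then $\alpha_*/\beta$ and $\alpha^+/\beta$ both tend to $2p_\kappa$, where $p_\kappa\in[\frac12,1]$ solves
\[
\log2-H(p_\kappa)=\min(\kappa,\log2).
\]
\end{enumerate}
\label{cor:limits}
\end{corollary}
\begin{proof}
We use the standard bounds $2s^2\le\psi(\frac12+s)\le4s^2$ for $0\le s\le\frac12$.

The variable $(2R-d)/\sqrt d$ converges in law to a standard normal and has bounded second moment. So (\ref{eq:quantile}) gives the expansion of $\alpha_*$ in the first part. The bound on $\alpha^+$ follows from (\ref{eq:aplus}) and $\psi(\frac12+s)\ge2s^2$.

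For the second part, write $p=\frac12+s$, so that $\alpha^+-\beta=2\beta s$. If $\beta\le2^{-d}$, then $\alpha_*=\alpha^+=2\beta$. Otherwise $d\log2>\log(1/\beta)$. Since $\log(1/\beta)\le H(\beta)/\beta\le\log(e/\beta)$, we then have
\[
\log(1/\beta)\le d\,\psi(p)\le\log(e/\beta),\qquad\mbox{and so}\qquad\tfrac14\log(1/\beta)\le ds^2\le\log(e/\beta).
\]
Fix $0<\eta<\frac12$ and put $q=\frac12+(1-\eta)s$. By convexity, $d\psi(q)\le(1-\eta)\log(e/\beta)$. Since $1-q\ge\eta/2$, we also have $\log\frac q{1-q}\le4s/\eta$.

By Chebyshev's inequality, $\Bin(d,q)$ gives mass at least $\frac34$ to the values within $\sqrt d$ of $dq$. At those values, its log-likelihood ratio with respect to $\Bin(d,\frac12)$ is at most $d\psi(q)+\sqrt d\log\frac q{1-q}$. As $R$ is stochastically larger than $\Bin(d,\frac12)$,
\[
P(R\ge dq-\sqrt d)\ge\frac34\exp\Big(-(1-\eta)\log(e/\beta)-\frac4\eta\sqrt{\log(e/\beta)}\Big).
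\]
This exceeds $2\beta$ once $\beta$ is small enough in terms of $\eta$ alone. For such $\beta$, (\ref{eq:quantile}) gives
\[
\alpha_*-\beta\ge2\beta\big((1-\eta)s-d^{-1/2}\big).
\]
Since $ds^2\ge\frac14\log(1/\beta)$, the right side is at least $(1-2\eta)\,2\beta s$ for all sufficiently small $\beta$, uniformly in $d$. This proves the uniform limit. The last assertion follows from $\alpha^+=2\beta p$ and (\ref{eq:aplus}).
\end{proof}

The long-block condition in Theorem \ref{thm:source} exceeds the trivial bound $\beta$ by $\beta(1-\beta)/2$. By the first part of the corollary, an unrestricted decoder reduces this excess to order $d^{-1/2}$ on the same Gaussian matrices, and it does so for all vectors at once. For recovery of all vectors, no decoder and no orthant-symmetric matrix can improve on that order.

\section{Conclusion}
\label{sec:conc}

We determined how much positivity can be worth in the uniform noiseless recovery of block-sparse vectors from orthant-symmetric measurements. When $\beta$ is small, the answer is governed by the ratio of $d$ to $\log(1/\beta)$. Positivity does not lower the threshold if $d\le\log_2(1/\beta)$, and it asymptotically halves the threshold if $d$ is much larger than that. Corollary \ref{cor:limits} gives the curve in between, which is the same for all generic matrices in the class. At fixed $\beta$ and $d$ the distribution matters. A randomly signed Vandermonde matrix is always optimal, while a Gaussian matrix is suboptimal on an explicit range of sparsities for every $d\ge2$.

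Three questions remain open here. For $\beta>\beta_c(d)$ we have only upper and lower bounds on the Gaussian threshold. For $d=2$ we have not located the Gaussian critical sparsity exactly. Finally, we have not shown that $\alpha_*$ can be reached by a polynomial-time decoder, or by one that is stable under noise.

\end{document}
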